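# BOUNDED-ATOM POSTERIOR CORESETS: SHARP EXCHANGE BARRIERS AND REFINEMENT LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much Kullback–Leibler (KL) regret can remain after certificate-preserving refinement of a unit-weight posterior coreset. The model has exact additive logits on $m\ge4$ hypotheses and retains $k$ atoms. Each atom has range at most $\Delta$, where $\Delta\ge1$, and the range certificate has relative tolerance $0<\tau\le1$. For every exchange radius $q$ up to a small constant fraction of $k$, we find both terms of the regret up to absolute constants, in the worst case over atoms and posteriors. Put
$$\Phi(q)=\Delta k\,\min\Big\{1,\ \tau^{-1}\sqrt{\log(1+m/q)/q}\Big\}.$$
Disconnection of the feasible exchange graph costs $\Theta(\Phi(k))$, whatever the radius. Local minima of best-improvement descent cost $\Theta(\Phi(q))$. As $k$ grows with the other parameters fixed, the first cost levels off at order $\Delta\sqrt m/\tau$, while the second grows linearly. A feasible single-exchange walk with uphill steps attains regret $O(\Phi(k))$ in randomized polynomial time. For fixed rational $\tau$ and $\Delta=1$, attaining a sufficiently small constant multiple of $\sqrt m/\tau$ is NP-hard, even when the exact range minimizer is supplied. Estimating the best reachable loss to that accuracy is PSPACE-hard.

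## 1 INTRODUCTION

A certified evidence subset is worth refining only if better subsets can be reached without losing the certificate. Three questions decide this. How much slack must the certificate leave? How much loss does descent leave behind? Could a different efficient search do better? We answer them for bounded evidence, with matching upper and lower bounds.

The setting is due to Anonymous (2027), hereafter the source paper. Its procedure minimizes the range of the omitted logits and then makes KL-decreasing exchanges, keeping the range within a factor $1+\tau$ of the minimum. The source proves the approximation factor $(1-\beta)/\beta$, where $\beta$ is the smallest posterior mass, and shows that no fixed exchange radius improves it. That obstruction uses single atoms whose range exceeds the entire certificate threshold. It therefore leaves open what happens when atoms are small compared with the available slack. The source also splits regret into a component-separation term and a within-component term, and measures both on small instances.

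Our first contribution is the worst-case order of each term, jointly in $m,k,q,\tau$ and $\Delta$, over the parameter range stated in the abstract (Theorem 3). The feasible graph can be disconnected when every atom is smaller than the slack by a factor of order $\sqrt m$, even if a quarter of the subset may be exchanged at once. This order is sharp (Theorem 2). For fixed $m,q,\tau,\Delta$, the separation term is bounded independently of $k$, while the within-component term can be linear in $k$. The worst case thus reverses the pattern in the source's 16-atom panel, where separation makes up 92.5% of the regret.

Our second contribution concerns other search methods. Allowing uphill single exchanges brings the total regret down to the order of the worst-case separation term. For fixed $\tau$, no polynomial-time refinement improves that worst-case order unless P = NP, whether or not it uses exchanges (Theorem 4).

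## 2 Exchange geometry at bounded atom range

We use the source's notation. There are base logits $b\in\mathbb R^m$ and atoms $\ell_1,\dots,\ell_n\in\mathbb R^m$, and $P=\operatorname{softmax}(b+\sum_i\ell_i)$. Write $\operatorname{osc}(v)=\max v-\min v$. A retained set $S$ of size $k$ has residual, range and loss
$$r_S=\sum_{i\notin S}\ell_i,\qquad \epsilon(S)=\operatorname{osc}(r_S),\qquad D(S)=\mathcal J(r_S),\qquad \mathcal J(r)=P^\top r+\log\mathbb E_Pe^{-r}.\tag{1}$$
Thus $D(S)$ is the forward KL divergence from $P$ to the posterior of $S$. We add one assumption:
$$\operatorname{osc}(\ell_i)\le\Delta\quad\text{for all }i.\tag{2}$$
A *$q$-exchange* replaces at most $q$ retained atoms by equally many omitted ones. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. For $p,M\ge1$, define
$$H(p,M)=\sqrt{p\log(1+M/p)}.\tag{3}$$
This is the order of Spencer's discrepancy bound. It satisfies $H(p,M)\asymp\sqrt M$ when $p\ge M$.

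### 2.1 Walks near a segment

The upper bounds use the following tool.

**Proposition 1** (Exchange walks). *Let $A\in[-1,1]^{M\times n}$. Let $S,T\subseteq[n]$ have equal size, with $d=|S\setminus T|\ge1$. There is a walk from $S$ to $T$ of at most $6d$ single exchanges that changes only atoms of $S\triangle T$. For each visited set $U$, the point $A\mathbf 1_U$ lies within $\ell_\infty$-distance $CH(d,M)$ of the segment $[A\mathbf 1_S,A\mathbf 1_T]$.*

**Why it holds.** Rounding basic solutions along the segment gives checkpoints that differ in $O(M)$ atoms. Repeated halving joins consecutive checkpoints, and its errors are summable. An atom may enter and leave more than once. Appendix A gives the proof.

### 2.2 The slack needed for connectivity

For a certificate function $f$, define its *connection slack* as the least $\sigma$ with the following property. On every instance, any two $k$-subsets $S,T$ are joined by $q$-exchanges along which $f\le\max\{f(S),f(T)\}+\sigma$. Besides the range, we consider the source's robust certificate
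$$C_{\rm rob}(S)=\max_{h<j}\Big(\Big|\sum_{i\notin S}(\widehat\ell_{ih}-\widehat\ell_{ij})\Big|+\sum_{i\notin S}\rho_{ihj}\Big).$$

**Theorem 2** (Sharp slack). *Let $m\ge4$ and $1\le q\le k/4$. Under (2), the connection slack of the range is*
$$\Theta\big(\Delta\min\{k,H(k,m)\}\big).$$
*If the estimated atoms satisfy (2) and the radii lie in $[0,\Delta]$, the connection slack of $C_{\rm rob}$ is $\Theta(\Delta\min\{k,H(k,m^2)\})$.*

Neither order depends on $q$. For $k\ge m^2$, arbitrary pairwise radii raise the required slack from order $\Delta\sqrt m$ to order $\Delta m$.

## 3 Refinement guarantees and sharpness

### 3.1 The two regret terms

Let $S_0$ minimize the range, and put $e_*=\epsilon(S_0)$. The feasible family is
$$\mathcal F=\{S:\ |S|=k,\ \epsilon(S)\le(1+\tau)e_*\}.$$
Let $D_*$ be the least loss in $\mathcal F$. Let $D_q$ be the least loss reachable from $S_0$ by $q$-exchanges inside $\mathcal F$, with uphill steps allowed.

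*Best-improvement descent* starts at $S_0$ and repeatedly takes a feasible $q$-exchange with the largest strict decrease in loss. It stops, at $\widehat S$, when there is none. For $q=1$ this is the source's rule with exact scores and no pass limit. The source's regret decomposition, extended to radius $q$, is
$$D(\widehat S)-D_*=\underbrace{D(\widehat S)-D_q}_{\text{within component}}+\underbrace{D_q-D_*}_{\text{component separation}}.\tag{4}$$
Both terms are governed by
$$\Phi(q)=\Delta k\min\Big\{1,\frac{H(q,m)}{\tau q}\Big\}.\tag{5}$$

**Theorem 3** (Sharp regret). *There are absolute constants $c,C>0$ such that the following hold for $m\ge4$, $\Delta\ge1$, $0<\tau\le1$ and $1\le q\le ck$, on instances satisfying (2).*

*(a) Every instance has $D_q-D_*\le C\Phi(k)$. Some instance has $D_q-D_*\ge c\Phi(k)$.*

*(b) Every $q$-exchange local minimum $S$ in $\mathcal F$ has $D(S)-D_*\le C\Phi(q)$. Some instance has $D(\widehat S)-D_q\ge c\Phi(q)$, however ties are broken.*

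*(c) Given rational input and $S_0$, a randomized polynomial-time algorithm finds a walk in $\mathcal F$ of at most $6k$ single exchanges that ends at loss at most $D_*+C\Phi(k)$.*

*Both examples have $n=2k$ and a unique range minimizer. The upper bounds also hold for an arbitrary incumbent $S_0$, with $e_*=\epsilon(S_0)$.*

For $q\ge\max\{m,\sqrt m/\tau\}$, the two worst-case orders are
$$\frac{\Delta\sqrt m}{\tau}\qquad\text{and}\qquad\frac kq\cdot\frac{\Delta\sqrt m}{\tau}.$$
For $q=1$, the within-component order is $\Delta k$. That is also the order of the trivial bound on the difference in loss between any two $k$-subsets.

**Why it holds.** Mixing the optimum with $S_0$ buys one unit of slack for at most $1/\tau$ units of loss. Connecting to the mixture uses slack $O(\Delta H(k,m))$. Moving a fraction $q/k$ of the way in one exchange uses slack $O(\Delta H(q,m))$. Appendix B turns these facts into the upper bounds.

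The examples combine *signal* atoms, counted by an integer vector $x$, with identical *clock* atoms, which advance a scalar $t$ in small steps. The range penalizes $x-t\mathbf 1$, and no choice of signals cancels a clock that is far from an integer. In the second example, descent first spends all its slack on *bait* atoms. Buying back enough slack to advance the clock then costs more than any one exchange gains. Appendix C gives both constructions.

### 3.2 Other refinements meet the same limit

**Theorem 4** (Computational limits). *There is an absolute $c>0$ such that the following hold for each fixed rational $\tau\in(0,1]$. Instances have rational logits, $\Delta=1$ and $n=2k\asymp m$, with $m$ sufficiently large. Their unique range minimizer is part of the input.*

*(a) It is NP-hard to distinguish $D_*\le1$ from $D_*\ge c\sqrt m/\tau$.*

*(b) Even under the promise $D_*\le1$, it is PSPACE-hard to distinguish $D_1\le1$ from the case that $D_q\ge c\sqrt m/\tau$ for all $1\le q\le ck$.*

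On these instances $\Phi(k)\asymp\sqrt m/\tau$. An algorithm that returns a feasible subset with regret at most $c\sqrt m/(2\tau)$ would decide (a). Hence the order in Theorem 3(c) is optimal for polynomial time unless P = NP, and for randomized polynomial time unless NP ⊆ BPP. Part (b) shows that the separation term is hard to estimate to within a small constant fraction of its worst-case size. Appendix D gives the reductions.

## 4 Related work

**Positioning.** The model, the refinement rule, decomposition (4) and the first disconnection example come from Anonymous (2027). That paper's guarantees are multiplicative and depend on $\beta$. Ours are additive and uniform over posteriors.

Proposition 1 is a relative of the Steinitz lemma in which atoms may be revisited. Applied here, the ordering bounds of Grinberg & Sevastyanov (1980) and Banaszczyk (2012) give slack $O(\Delta m)$ and $O(\Delta\sqrt{m\log n})$. The Euclidean theorem of OpenAI (2026), applied directly, also gives $O(\Delta m)$. Bansal & Nikolov (2026) survey the ordering problem, about which we make no claim.

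The ingredients of our walk are classical. They are Spencer's theorem, the binary rounding of Lovász et al. (1986), the nested basic solutions of Grinberg and Sevastyanov, and recursive halving (compare Spencer, 1986, for short sequences). Gupta et al. (2022) also combine basic solutions with Spencer rounding, to bound the recourse of dynamic colorings. They further give lower bounds for single-flip discrepancy search. Lemma 6 below is a form of the known cube inclusion for random sign polytopes (Giannopoulos & Hartzoulaki, 2002; Litvak et al., 2005).

Theorem 4 uses the idea of Charikar et al. (2011) of amplifying many small constraint violations into one of order $\sqrt m$. Cardinal et al. (2020) prove PSPACE-hardness of exact connectivity among cube vertices in a polytope. Our gap version for bounded atoms rests on the reconfiguration hardness theorems cited in Appendix D.

**Limitations.** The constants are not optimized, so the results say nothing quantitative about the source's small panels. The regret lower bounds do not cover $\tau>1$, $\Delta<1$ or $m\le3$. They use posteriors with very small masses, although Appendix C.3 also gives a separation bound for uniform $P$. The lower bound in Theorem 3(b) concerns best-improvement descent. For the robust certificate we determine only the connection slack. Nonadditive consumers are outside the model.

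## 5 Conclusion

For bounded atoms, and in the parameter range of Theorem 3, the two failures of certificate-preserving refinement respond to different remedies. Larger exchanges can reduce the cost of local minima, but they leave the worst-case order of component separation unchanged. Uphill single exchanges reach that order directly. For fixed tolerance, improving on it is NP-hard.

## A ESTABLISHED TOOLS AND THE EXCHANGE WALK

### A.1 Basic facts and rounding

The function $\mathcal J$ is convex and nonnegative, with $\mathcal J(0)=0$. Its gradient is a difference of two probability vectors. Therefore
$$|\mathcal J(r)-\mathcal J(r')|\le\operatorname{osc}(r-r'),\qquad D(S)\le\epsilon(S),\qquad |D(S)-D(T)|\le2k\Delta.\tag{6}$$

The function $H$ increases in both arguments. Multiplying either argument by $\lambda\ge1$ multiplies $H$ by at most $\sqrt\lambda$. Also
$$\sqrt{\min\{p,M\}\log2}\le H(p,M)\le\sqrt M.\tag{7}$$

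We use Spencer's theorem in its standard rectangular form. For every $A\in[-1,1]^{M\times p}$, some $\chi\in\{\pm1\}^p$ has $\|A\chi\|_\infty\le CH(p,M)$ (Spencer, 1985; Lovász et al., 1986). Such signs can be found in randomized polynomial time (Lovett & Meka, 2015).

**Lemma 5** (Rounding with prescribed cardinality). *Let $A\in[-1,1]^{M\times n}$ and $w\in[0,1]^n$. Suppose the nonintegral coordinates of $w$ have sum at most $p$, where $p\ge1$. Then some $z\in\{0,1\}^n$ agrees with $w$ on its integral coordinates and satisfies*
$$\textstyle\sum_iz_i=\lfloor\sum_iw_i\rfloor,\qquad\|A(z-w)\|_\infty\le CH(p,M).$$

*Proof.* Append an all-ones row to $A$, and let $I$ be the set of nonintegral coordinates. Round these down to multiples of $2^{-J}$, where $n2^{-J}\le1$. This causes error at most 1.

For $j=J,\dots,1$, let $U$ be the set of coordinates that are currently odd multiples of $2^{-j}$. Add $2^{-j}\chi$ on $U$, where $\chi$ is a Spencer signing of these columns with $\sum\chi_i\le0$. The vector stays in the cube, and its sum over $I$ never increases. Hence $|U|\le2^jp$, and the total error is at most
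$$1+C\sum_{j\ge1}2^{-j}H(2^jp,M+1)\le C'H(p,M).$$

The result is integral. By the appended row, its sum falls short of $\sum w_i$ by at most $C'H(p,M)$. Raise zeros in $I$ until the sum is $\lfloor\sum w_i\rfloor$. This is possible because $\sum_Iw_i\le|I|$, and it at most doubles the error bound. □

### A.2 Proof of Proposition 1

Pair the atoms of $S\setminus T$ with those of $T\setminus S$. Let $W\in[-1,1]^{M\times d}$ have as columns half the differences, incoming minus outgoing. Toggling a pair is a single exchange. It therefore suffices to walk from $\varnothing$ to $[d]$ by single toggles, with $W\mathbf 1_X$ near the segment $[0,W\mathbf 1]$.

**Short walks.** Let $\omega(p)$ be the worst deviation from the segment needed to join two sets that differ in at most $p$ elements, toggling each such element once. Then $\omega(1)=0$.

For $p\ge2$, apply Lemma 5 to the signed columns of the differing elements, with all weights $1/2$. This gives an intermediate set, $\lfloor p/2\rfloor$ toggles from the start, whose image is within $CH(p,M)$ of the midpoint. Both new segments lie within that distance of the old one. Thus
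$$\omega(p)\le\omega(\lceil p/2\rceil)+CH(p,M).$$
If $p\le12M$ is a power of two and $2^j\le p$, then
$$H(2^{-j}p,M)\le2^{-j/2}\sqrt{p\,\big(j+\log(1+M/p)\big)}\le C2^{-j/2}\sqrt{j+1}\,H(p,M).$$
Round $p$ up to a power of two and sum over $j$. This gives $\omega(p)\le CH(p,M)$ for all $p\le6M$, which settles the case $d\le M+1$.

**Checkpoints.** Put $L=M+1$ and suppose $d>L$. Start with $w^{(d)}=\mathbf 1$. Given $w^{(j)}$ with $j>0$, let $j'=\max\{j-L,0\}$. Choose $w^{(j')}$ to be a vertex of
$$\Big\{w\in[0,1]^d:\ \operatorname{supp}w\subseteq\operatorname{supp}w^{(j)},\ \ Ww=\tfrac{j'}dW\mathbf 1,\ \ \textstyle\sum_iw_i=j'\Big\}.$$
This polytope is nonempty, since it contains $(j'/j)w^{(j)}$. A vertex has at most $L$ nonintegral coordinates. Hence $|\operatorname{supp}w^{(j)}|\le j+L$ at every stage.

Lemma 5 rounds $w^{(j)}$ to a set $X_j\subseteq\operatorname{supp}w^{(j)}$ of size $j$, with error $O(\sqrt M)$. Both $X_j$ and $X_{j'}$ lie in $\operatorname{supp}w^{(j)}$. They miss at most $L$ and $2L$ of its elements, respectively, so $|X_j\triangle X_{j'}|\le3L\le6M$.

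Join consecutive checkpoints by short walks. The total length is at most $3L\lceil d/L\rceil\le6d$. The deviation is $O(\sqrt M)$, which is $O(H(d,M))$ by (7). □

## B PROOFS OF THE UPPER BOUNDS

Shift each atom by a constant so that $\|\ell_i\|_\infty\le\Delta/2$. This changes no range or loss. We apply Appendix A to the matrix with columns $2\ell_i/\Delta$. An $\ell_\infty$ error $\delta$ for that matrix is a residual error of range at most $\Delta\delta$.

**Theorem 2.** The range is convex, so Proposition 1 gives slack $C\Delta H(k,m)$. The robust certificate is a maximum of $m(m-1)$ affine functions of $\mathbf 1_S$, with coefficients bounded by $2\Delta$. Applying the proposition to these functions gives slack $C\Delta H(k,m^2)$. For either certificate, any two $k$-subsets differ in value by at most $4k\Delta$. □

For the regret bounds, put $r(w)=\sum_i(1-w_i)\ell_i$ and
$$\mathcal P=\{w\in[0,1]^n:\ \textstyle\sum_iw_i=k,\ \operatorname{osc}r(w)\le(1+\tau)e_*\}.$$
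Let $w^*$ minimize $\mathcal J(r(w))$ on $\mathcal P$. For $\lambda\in[0,1]$, set $w^\lambda=(1-\lambda)w^*+\lambda\mathbf 1_{S_0}$. Convexity and (6) give
$$\operatorname{osc}r(w^\lambda)\le(1+\tau)e_*-\lambda\tau e_*,\qquad\mathcal J(r(w^\lambda))\le D_*+\lambda e_*.\tag{8}$$
Nothing below uses optimality of $S_0$.

**Theorem 3(a) and (c).** Let $E=C\Delta H(k,m)$ bound the range error both in Lemma 5 with $p=k$ and in Proposition 1 with $d\le k$. If $\tau e_*\le2E$, stay at $S_0$, whose loss is at most $2E/\tau$.

Otherwise take $\lambda=2E/(\tau e_*)$ and round $w^\lambda$ to a $k$-subset $T$. Both $S_0$ and $T$ have range at most $(1+\tau)e_*-E$. The walk of Proposition 1 therefore stays in $\mathcal F$, and
$$D(T)\le D_*+2E/\tau+E.$$
Together with the bound $2k\Delta$ from (6), this gives regret $O(\Phi(k))$. Part (a) follows because $D_q\le D_1$.

For the algorithm, it suffices to find a point of $\mathcal P$ whose value is within $\Delta$ of the minimum. The ellipsoid method does this in polynomial time, and the extra loss is $O(E)$. The remaining steps are linear programs and constructive Spencer signings. □

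**Theorem 3(b).** Let $S\in\mathcal F$ be a local minimum. Put $t=q/k$ and $E=C\Delta H(q,m)$. If $t\tau e_*\le E$, then
$$D(S)\le(1+\tau)e_*\le(1+1/\tau)E/t.$$

Otherwise take $\lambda=E/(t\tau e_*)$. The weights $t(1-w_i^\lambda)$ on $S$ and $tw_i^\lambda$ outside $S$ have the same sum, which is at most $q$. Round these two vectors separately by Lemma 5. The resulting sets have equal size and define a $q$-exchange from $S$ to some $S'$, with
$$\operatorname{osc}\big(r_{S'}-(1-t)r_S-t\,r(w^\lambda)\big)\le E.$$
By (8), $\epsilon(S')\le(1+\tau)e_*-t\lambda\tau e_*+E=(1+\tau)e_*$. So $S'$ is feasible, and local optimality gives
$$D(S)\le D(S')\le(1-t)D(S)+t(D_*+\lambda e_*)+E.$$
Again $D(S)-D_*\le(1+1/\tau)E/t$. With (6), this is $O(\Phi(q))$. □

## C COMPLETE LOWER-BOUND CONSTRUCTIONS

### C.1 Guard hypotheses

**Lemma 6** (Guards). *There is an absolute $c_0>0$ with the following property. For integers $p\ge1$ and $M\ge2$, there are $1\le N\le p$ and $A\in\{\pm1\}^{M\times N}$ such that*
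$$\max_h(Ay)_h\ge\kappa\,\frac{\|y\|_1}{N}\quad\text{for all }y\in\mathbb R^N,\qquad\kappa=c_0\min\{p,H(p,M)\}.\tag{9}$$

*Proof.* Let $1\le L\le N$, and split $y$ into $L$ blocks $y^l$ of size at most $2N/L$. For uniform random signs $a$, the bound $\mathbb E(a\cdot y^l)^4\le3\|y^l\|_2^4$, the Paley–Zygmund inequality and symmetry give
$$\Pr(a\cdot y^l\ge\|y^l\|_2/2)\ge3/32.$$
By independence and Cauchy–Schwarz, the halfspace
$$\{a:\ a\cdot y\ge\sqrt{LN/8}\,\|y\|_1/N\}$$
has probability at least $(3/32)^L$.

The $\varepsilon$-net theorem says that, for a family of VC dimension $v$, some $O((v/\varepsilon)\log(2/\varepsilon))$ points meet every member of probability at least $\varepsilon$ (Blumer et al., 1989). Halfspaces in $\mathbb R^N$ have VC dimension $N+1$. So at most $N\Lambda^L$ sign vectors meet all the halfspaces above, for an absolute integer $\Lambda\ge2$.

If $M<\Lambda$, take $N=1$ and include rows $+1$ and $-1$. Otherwise take
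$$N=\min\{p,\lfloor M/\Lambda\rfloor\},\qquad L=\min\{N,\lfloor\log_\Lambda(M/N)\rfloor\},$$
and use the net as rows, with repetitions. If $N<p$, then $LN\ge M/(2\Lambda)$. If $N=p$, then either $L=p$ or $L\ge c\log(1+M/p)$. With (7), each case gives (9). □

### C.2 Realization by literal subsets

Fix $e\ge0$. For $X\subseteq[k]$, let $s(X)\in[0,e]$, $\sigma(X)\ge0$ and $u(X)\in\mathbb R^{m-2}$ be affine functions of $\mathbf 1_X$. Assume that $\sigma(\varnothing)=0$, $u(\varnothing)=0$ and $\max u(X)\ge0$ for all $X$. Put
$$r(X)=\big(s,\ 0,\ e+\sigma+u_1,\ \dots,\ e+\sigma+u_{m-2}\big).$$
Let $v_i$ be the increment of $r$ caused by element $i$. Suppose that
$$\|v_i\|_\infty\le\Delta/4\ \text{ for all }i,\qquad\|r([k])\|_\infty\le k\Delta/4.\tag{10}$$

Create $k$ *passive* atoms equal to $r([k])/k$, and $k$ *active* atoms $r([k])/k-v_i$. Each has sup norm at most $\Delta/2$, so (2) holds. A $k$-subset with active part $X$ has residual $r([k])-\sum_{i\notin X}v_i=r(X)$.

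A $q$-exchange adds at most $q$ elements to $X$ and removes at most $q$. Conversely, every such change is realized by a $q$-exchange, with passive atoms restoring the cardinality. Moreover,
$$e+\sigma+\max u\ \le\ \epsilon\ \le\ e+\sigma+2\|u\|_\infty.\tag{11}$$
If $\sigma(X)>0$ for $X\ne\varnothing$, the all-passive set is thus the unique range minimizer, and $e_*=e$.

Choose $b$ so that the full logits are $(0,0,-R,\dots,-R)$. Then $P$ is a mixture of $(\frac12,\frac12,0,\dots,0)$ and a second distribution of weight $\eta\le m\exp(-R)/2$. Since $\|r(X)\|_\infty\le k\Delta/2$, this admixture changes each term of $\mathcal J$ by at most $\eta\exp(k\Delta)$. Hence
$$|D-\psi(s)|\le m\exp(k\Delta-R),\qquad\psi(s)=\log\cosh(s/2).\tag{12}$$
There are finitely many states, so for large $R$ a strictly smaller $s$ implies a strictly smaller loss.

Convexity gives $\psi(x+y)-\psi(x)\ge\psi(y)$ for $x,y\ge0$, and shows that $\psi(y)/y$ increases. When $\Delta\ge1$ and $\tau\le1$, we have $\Phi(q)\ge\Phi(k)\ge\sqrt{\log2}$. For large $R$, a gap of order $\Phi$ in $s$ therefore gives a gap of order $\Phi$ in loss.

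### C.3 Component separation

Let $1\le q\le k/4$. Apply Lemma 6 with $p=\lfloor k/2\rfloor$ and $M=m-2$. Use $N$ signal elements, with indicator vector $x$, and $k-N\ge k/2$ clock elements. Let $t$ be the fraction of clocks in $X$. Put
$$\gamma=\Delta/8,\qquad u=\gamma A(x-t\mathbf 1).$$
Each increment of $u$ has sup norm at most $\gamma$, and $u(\varnothing)=u([k])=0$. By (9),
$$\max u\ge\gamma\kappa/4\qquad\text{whenever }t\in[1/4,3/4].\tag{13}$$
A $q$-exchange changes $t$ by at most $1/2$, so no walk can jump over this interval.

**Lower bounds in Theorem 2.** Take $e=s=\sigma=0$. The states $\varnothing$ and $[k]$ have range zero. Every walk between them reaches range at least $\gamma\kappa/4\asymp\Delta\min\{k,H(k,m)\}$.

For the robust certificate, use $M=\binom m2$ rows, one for each pair of hypotheses. Set all estimated atoms to zero. Give passive atoms radii $\Delta/2$. Give each active atom radii $\Delta/2$ minus its increment of $u$. Then $C_{\rm rob}=k\Delta/2+\max u$, and (13) gives the claim. □

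**Lower bound in Theorem 3(a).** With $M=m-2$, take
$$e=\gamma\min\{k,\kappa/(8\tau)\},\qquad s=e(1-t),\qquad\sigma=\tau e|X|/k.$$
Increments of $s$ are at most $2\gamma$ in magnitude, and those of $\sigma$ are at most $\gamma$. Also $\|r([k])\|_\infty=(1+\tau)e\le2\gamma k$. Thus (10) holds. Since $\tau\le1$, we have $e\asymp\Phi(k)$.

The state $[k]$ is feasible and has $s=0$. States with $t\in[1/4,3/4]$ are infeasible, because $\gamma\kappa/4>\tau e$. Every reachable state therefore has $t<1/4$ and $s>3e/4$. Section C.2 converts this into $D_q-D_*\ge c\Phi(k)$. □

**A uniform posterior.** For $m\ge12$, small masses can be avoided at an additive constant cost. Use guards $\pm A$, where $A$ has $\lfloor m/6\rfloor$ rows, so that $u$ has mean zero. Fill the remaining coordinates as evenly as possible with copies of the first two. Each of these two groups contains at least a quarter of the hypotheses. Multiply $\sigma$ by a small $\theta>0$, and choose $b$ to make $P$ uniform. The feasibility argument is unchanged.

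Let $\pi$ be the total mass of the guards. Reachable states have $P^\top r\ge3e/16+\pi e$ and $\mathbb E_P\exp(-r)\ge1/4$. The state $[k]$ has loss at most $\pi e+\theta e$. For small $\theta$, this gives $D_q-D_*\ge c\Phi(k)-\log4$.

### C.4 A poor local minimum inside the component

We prove the lower bound in Theorem 3(b). Apply Lemma 6 with $p=q$ and $M=m-2$. Put
$$B=q\lfloor k/(2q)\rfloor\in[k/4,k/2],\qquad\nu=\lfloor k/(10q)\rfloor.$$
The active elements consist of $B$ baits, $\nu$ packets, and idle elements that bring the total to $k$. Each packet has one signal of each of the $N$ types and $4q$ clocks. The packets use at most $5q\nu\le k/2$ elements.

For a state $X$, let $a$ count its baits and let $x\in\mathbb Z^N$ count its signals by type. Let $t$ be its number of clocks divided by $4q$. Set
$$\mu=\Delta/12,\qquad e=2\mu B,\qquad g=\mu\min\{q,\kappa/(4\tau)\},\qquad\gamma=4\tau g/\kappa\le\mu,$$
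$$s=e-\mu a-gt,\qquad\sigma=2\tau\mu\Big(a+\frac{|X|-a}{k}\Big),\qquad u=\gamma A(x-t\mathbf 1).$$
Since $g\nu\le\mu k/10\le\mu B$, we have $0\le s\le e$. Every increment of $r$ has sup norm at most $3\mu$, and $\|r([k])\|_\infty\le4\mu B+2\mu\le3\mu k$. Thus (10) holds. Note also that $g\ge c\mu$ and $g\nu\asymp\Phi(q)$.

**Descent takes all the baits.** A state containing only baits has range $e+2\tau\mu a\le(1+\tau)e$, so it is feasible. Adding a bait lowers $s$ by $\mu$. Adding any other element lowers it by at most $\mu/4$, and removals never lower it. For large $R$, best-improvement descent therefore adds $q$ baits at each step until $a=B$.

**Descent then stops.** Suppose the next exchange removes $j$ baits and adds a set $Y$ of other active elements. Then $t\le1/4$. Since $x$ is integral, $|x_i-t|\ge t$ for every $i$. By (9),
$$\max u\ge\gamma\kappa t=4\tau gt.$$
By (11), feasibility requires
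$$\mu j\ge\mu|Y|/k+2gt.$$
Any feasible change of $X$ thus has $j\ge1$, and it raises $s$ by $\mu j-gt\ge\mu j/2>0$. Exchanges that preserve $X$ preserve the loss. Hence $\widehat S$ has $a=B$ and $t=0$.

**A much better state is reachable.** The increments of $u$ in one packet sum to zero. Apply Proposition 1 to these increments divided by $\gamma$, with zero columns for passive atoms. It lets us add a whole packet by single exchanges while
$$\|u\|_\infty\le\gamma\min\{5q,\ CH(5q,m-2)\}\le C_1\gamma\kappa=4C_1\tau g.$$

Let $j_0=1+\lceil4C_1g/\mu\rceil$. Since $g\ge c\mu$, we have $\mu j_0\le C_2g$ for an absolute $C_2$. Choose the constant in $q\le ck$ so small that $\nu\ge2C_2$. Then $\mu j_0\le g\nu/2\le\mu B$.

From $\widehat S$, remove $j_0$ baits one at a time, and then add the packets in turn. While the packets are added, (11) gives
$$\epsilon\le e+2\tau\mu(B-j_0+1)+8C_1\tau g\le(1+\tau)e.$$
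The whole walk is therefore feasible. It lowers $s$ by $g\nu-\mu j_0\ge g\nu/2\asymp\Phi(q)$. By Section C.2, $D(\widehat S)-D_q\ge c\Phi(q)$. □

## D PROOF OF THE COMPUTATIONAL LIMITS

We use two established results. There are constants $\alpha>0$ and $B_0\in\mathbb N$ for which the following hold for 3-CNF formulas with $N$ clauses and at most $B_0$ occurrences of each variable.

1. It is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates more than $\alpha N$ clauses. This is the bounded-occurrence form of the PCP theorem (see Feige, 1998).
2. Given satisfying assignments $\xi^0,\xi^1$, it is PSPACE-hard to distinguish two cases. In the first, single-variable flips join them through satisfying assignments. In the second, every flip sequence joining them visits an assignment that violates more than $\alpha N$ clauses. Ohsaka (2023) derives this from the Reconfiguration Inapproximability Hypothesis, which was proved by Hirahara & Ohsaka (2024) and by Karthik C. S. & Manurangsi (2023).

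Discard unused variables, so that their number $v$ satisfies $N/B_0\le v\le3N$. Since $\tau$ is fixed, we may assume that $N$ is large in terms of $\tau$.

**Common construction.** Take the first $N$ columns $G$ of a Sylvester–Hadamard matrix of order $N'\in[N,2N)$. Let $A$ stack $G$ and $-G$, and put $m=2N'+2$. Then
$$\max(Ay)=\|Gy\|_\infty\ge\|Gy\|_2/\sqrt{N'}=\|y\|_2.$$

A state consists of an assignment $\xi$ and two slack bits $z_j,z'_j$ for each clause $j$. For (a), it also includes $N$ clocks with retained fraction $t$, and $\xi^0$ is the all-false assignment. Let $n_j(\xi)$ count the true literals of clause $j$. Define
$$y_j=n_j(\xi)-1-z_j-z'_j+(1-t)\,\mathbf 1[n_j(\xi^0)=0].$$
For (b) there are no clocks, and the last term vanishes because $\xi^0$ is satisfying.

Choose the initial slack bits so that $y=0$ at $\xi=\xi^0$ and $t=0$. Use one active element for each variable, slack bit and clock. Membership in $X$ means that this bit differs from its initial value. Then $2N\le k\le6N$.

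Fix a rational $\delta$ with $0<\delta<\sqrt\alpha/2$, and put
$$\gamma=\frac1{8B_0},\qquad e=\frac{\delta\gamma\lfloor\sqrt N\rfloor}{\tau},\qquad u=\gamma Ay,\qquad\sigma=\frac{\tau e|X|}{2k}.$$
Take $s=e(1-t)$ for (a). Take $s=e\operatorname{dist}(\xi,\xi^1)/v$ for (b), where dist is Hamming distance.

Increments of $u$ have sup norm at most $1/8$, and $e=o(N)$. So (10) holds with $\Delta=1$ for large $N$. Taking $R=k+m$ makes the error in (12) at most 1. All data are rational and computable in polynomial time, and $e\asymp\sqrt m/\tau$. By (11),
$$\text{feasible}\ \Longrightarrow\ \|y\|_2\le\delta\sqrt N,\qquad\qquad\|y\|_1\le B_0\ \Longrightarrow\ \text{feasible}.\tag{14}$$
The second implication uses $\sigma\le\tau e/2$ and $2\|u\|_\infty\le1/4\le\tau e/2$.

**Proof of Theorem 4(a).** A satisfying assignment gives a state with $t=1$ and $y=0$. It is feasible and has $s=0$, so $D_*\le1$.

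In the other case, consider any state with $t\ge1/2$. Each violated clause has $y_j\le-1/2$. Hence $\|y\|_2\ge\sqrt{\alpha N}/2>\delta\sqrt N$, and the state is infeasible. Every feasible state thus has $s>e/2$, and
$$D_*\ge\psi(e/2)-1\ge c\sqrt m/\tau.\qquad\square$$

**Proof of Theorem 4(b).** The assignment $\xi^1$, with suitable slack bits, has $y=0$ and $s=0$. So $D_*\le1$ in both cases.

In the first case, follow the sequence of satisfying assignments. After each flip, repair the affected slack bits one at a time. Then $\|y\|_1\le B_0$ throughout. By (14) the walk is feasible, and $D_1\le1$.

In the second case, each violated clause has $y_j\le-1$. By (14), a feasible state violates at most $\alpha N/4$ clauses. A $q$-exchange flips at most $2q$ variables. When $q\le ck$ with $c$ small, a feasible walk therefore expands into a flip sequence that violates at most $\alpha N/4+2qB_0\le\alpha N$ clauses at every step.

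Suppose such a walk reached an assignment within distance $\alpha N/B_0$ of $\xi^1$. Flipping the remaining variables directly would then reach $\xi^1$ without ever violating more than $\alpha N$ clauses. This contradicts the second case. Every reachable state thus has $s\ge\alpha e/(3B_0)$, and
$$D_q\ge\psi\big(\alpha e/(3B_0)\big)-1\ge c\sqrt m/\tau.\qquad\square$$
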